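# Randomized Imputation Rules for Prediction with Missing Data: The Price of Plausibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing entries are usually filled in before a predictive model is trained. The known Bayes-optimality guarantees for this practice concern deterministic rules, which succeed by leaving a visible trace in the distribution of the data. We extend the consistency theorem of Bertsimas, Delarue and Pauphilet to randomized rules and arbitrary missingness patterns. We then bound, from both sides, the best excess risk compatible with a prescribed distribution of the imputed data. The bounds hold for mixed continuous and categorical covariates and for every missingness mechanism.

For continuous covariates, we obtain the exact trade-off. For instance, suppose that data are missing completely at random, that a fraction $c$ of the rows is complete, and that the imputed data must be within total variation $\tau$ of the true covariate distribution. The smallest worst-case excess risk over targets in $[-1,1]$ is then $4c(1-c-\tau)_+$. For categorical covariates, we find sharp entropy thresholds across which this risk jumps from 0 to 1 in high dimension. On the favorable side, no additional "missing" category is needed.

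## 1 Introduction

An impute-then-regress pipeline completes the missing entries of a dataset and passes the result to a standard learner. Josse et al. (2019) proved that constant imputation makes this pipeline consistent when one continuous covariate is missing at random. Bertsimas et al. (2021, Theorem 2.1 and Corollary 2.2) computed the limiting predictor for any deterministic rule and any mechanism, still with one incomplete covariate. Le Morvan et al. (2021, Theorem 3.1) allowed all patterns and proved consistency for generic smooth deterministic rules when the covariates have a density. To our knowledge, these remain the most general guarantees; see Catoire et al. (2026) for a recent account.

In these results, the pipeline succeeds because different patterns are sent to essentially disjoint sets. Bertsimas et al. draw two lessons: prediction favors conspicuous imputations over plausible ones, and missing categorical values should receive their own category. The imputation literature, by contrast, recommends random draws that reproduce the distribution of the complete data (Näf et al., 2024). Such rules lie outside the theorems above, and they can be inconsistent (Manski et al., 2021).

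We determine how far these two goals conflict. Many rules produce the same distribution of imputed data, and once there are several incomplete patterns, their predictive performance can be very different. Our results are arranged as follows.

- Section 2 gives the limiting predictor for every randomized rule (Proposition 2.1). It then states our main result (Theorem 2.2): a single likelihood ratio controls the best performance among all rules with a given output distribution.
- Section 3 derives sharp consequences.
  - For categorical variables, we find the entropy thresholds for rules that preserve the distribution and for rules that use only existing categories (Theorem 3.1).
  - For continuous variables, we compute the optimal excess risk at every level of distortion, under any mechanism (Theorem 3.2). We also give an explicit procedure that needs only unlabeled data (Proposition 3.3).
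- Section 4 discusses the scope of the results. The proofs are in the appendices.

**Notation.** For a pattern $m\in\{0,1\}^d$, let $o(m)=\{j:m_j=0\}$ be the set of observed coordinates. The pattern $m=0$ denotes a complete row. We write $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$ and $x_+=\max(x,0)$. Logarithms and entropies are in base 2, and $h_2$ is the binary entropy function.

## 2 Theoretical Consistency with Randomized Imputation Rules

### 2.1 Setting

Let $(X,M,Y)$ take values in $\mathbb R^d\times\{0,1\}^d\times\mathbb R$, with $\mathbb E[Y^2]<\infty$. We make no assumption on the missingness mechanism. We observe the *record* $W=(M,X_{o(M)})$. The Bayes predictor is $f(W)=\mathbb E[Y\mid W]$, and we write $f_m(z)=f(m,z_{o(m)})$.

An *imputation rule* $K$ is a Markov kernel from records to $\mathbb R^d$ that leaves the observed coordinates unchanged. Its output $Z$ is conditionally independent of $(X,Y)$ given $W$. The same rule is applied independently to all training and test rows, and the learner sees $Z$ but not $M$.

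Let $Q_K$ be the law of $Z$, and let $P$ be the law of $X$. We call $K$ *plausible* if $Q_K=P$. No test based on the imputed covariates can then detect that anything was missing. Plausible rules always exist: the *oracle rule* draws $Z$ from the law of $X$ given $W$.

A *decoder* is a measurable map $D:\mathbb R^d\to\{0,1\}^d$. We define the posterior weights and the *de-imputation error* by

$$
\alpha_m(z)=\mathbb P(M=m\mid Z=z),\qquad e(K)=\min_D\mathbb P(D(Z)\ne M)=\mathbb E\big[1-\max_m\alpha_m(Z)\big].
$$

A learner $\hat g_n$ is *universally consistent* if $\mathbb E[(\hat g_n(Z)-\mathbb E[Y\mid Z])^2]\to0$ under i.i.d. sampling from every law of $(Z,Y)$ with $\mathbb E[Y^2]<\infty$.

### 2.2 Asymptotic prediction function

**Proposition 2.1.** *For every rule $K$, a universally consistent learner trained on the imputed data converges in $L^2$ to*

$$
g(z)=\sum_m\alpha_m(z)f_m(z).
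$$

*Its squared-error risk in excess of the Bayes risk converges to*

$$
R(K,Y)=\mathbb E\big[\operatorname{Var}(f(W)\mid Z)\big]=\frac12\sum_{m,m'}\mathbb E\big[\alpha_m(Z)\alpha_{m'}(Z)(f_m(Z)-f_{m'}(Z))^2\big].\tag{1}
$$

*Let $\Delta(K)$ be the supremum of $R(K,Y)$ over all targets with $|Y|\le1$, the law of $(X,M)$ being fixed. Then*

$$
e(K)\le\Delta(K)\le\min\{1,4e(K)\}.\tag{2}
$$

*In particular, the pipeline is consistent for every target if and only if $e(K)=0$.*

The proof is elementary (Appendix A). Suppose that only $X_1$ can be missing and that it is replaced by $\mu(X_{2:d})$. The weight of the incomplete pattern is then zero off the graph of $\mu$. On the graph, it equals

$$
\frac{\mathbb P(M_1=1\mid X_{2:d})}{\mathbb P(M_1=1\mid X_{2:d})+\mathbb P(M_1=0,\ X_1=\mu(X_{2:d})\mid X_{2:d})}.
$$

This recovers Theorem 2.1 of Bertsimas et al. (2021). The main question is which weights can be achieved once $Q_K$ is prescribed.

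### 2.3 Best rules with a prescribed output distribution

We say that a law $Q$ on $\mathbb R^d$ has a *mixed density* $q$ if $Q=q\lambda$, where $\lambda=\bigotimes_j\lambda_j$ and $\lambda_j$ is Lebesgue measure plus counting measure on a countable, possibly empty, set $A_j$. This covers continuous, categorical, count and zero-inflated covariates, and their combinations.

Suppose that $Q=Q_K$ has a mixed density. The measure $\nu_m=\mathbb P(M=m,\,X_{o(m)}\in\cdot)$ is dominated by a marginal of $Q$, so it has a density $v_m$ with respect to $\bigotimes_{j\in o(m)}\lambda_j$. Call a pair $(z,m)$ *atomic* if $z_j\in A_j$ for every $j$ with $m_j=1$. In particular, every pair $(z,0)$ is atomic. Define

$$
r(z,m)=\begin{cases}q(z)/v_m(z_{o(m)})&\text{if }(z,m)\text{ is atomic},\\ 0&\text{otherwise,}\end{cases}
$$

where a ratio with zero denominator is $+\infty$. This function depends on $K$ only through $Q$. For categorical data, it is the probability of a completed row divided by the probability of its record.

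**Theorem 2.2.** *Let $K$ be a rule whose output law $Q$ has a mixed density.*

*(a) For every $t>0$,*
$$e(K)\ge\mathbb P_K(r(Z,M)>t)-1/t.$$

*(b) For every $t\ge0$, there are a rule $K^*$ with exactly the same output law $Q$ and a decoder $D$ such that*
$$\mathbb P_{K^*}(D(Z)\ne M)\le\mathbb P_K(r(Z,M)>t)+t.$$
*Moreover, under $K^*$, we have $D(Z)=M$ almost surely on the event that $(Z,M)$ is not atomic.*

*Consequently, with $G(t)=\inf_{K':\,Q_{K'}=Q}\mathbb P_{K'}(r(Z,M)>t)$,*

$$
\sup_{t>0}\{G(t)-1/t\}\ \le\ \inf_{K':\,Q_{K'}=Q}\Delta(K')\ \le\ 4\inf_{t\ge0}\{G(t)+t\}.
$$

The proof is in Appendix B. None of the constants depends on the dimension or on the number of patterns.

For intuition, view a rule as a way of transporting probability from records to completed rows. If $r$ is large, a completed row is too heavy to be supplied by one record, so its origin is ambiguous. If $r$ is small, each record can take exclusive possession of many completed rows. We show that an extreme transport plan is supported on a forest. Rooting this forest produces a decoder that fails on at most one completion of each record.

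The ingredients have precedents. Removing randomization in atomless problems goes back to Dvoretzky et al. (1951). The purely continuous case of (b) is a variant of the extreme-point constructions of sets with given marginals (Sudakov, 1979; Gutmann et al., 1991). Rounding along a forest comes from Lenstra et al. (1990), and (a) is an information-spectrum bound in the style of Verdú and Han (1994). Our proof combines the continuous and discrete arguments in one graph.

### 2.4 Discussion

Applying (b) to the oracle rule with $t=0$, and then using (2), gives the following.

**Corollary 2.3.** *If $X$ has a mixed density, there is a plausible rule $K^*$ with*
$$\Delta(K^*)\le4\,\mathbb P(X_j\in A_j\text{ for every }j\text{ with }M_j=1).$$

In a table with both continuous and categorical columns, only the rows with no missing continuous entry contribute to this bound. One imputed continuous entry can carry the pattern of the whole row.

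**Example 2.4 (Plausible and Bayes-optimal).** Let $X$ be uniform on $[0,1]^2$, and delete one coordinate chosen by a fair coin. The oracle rule has $e=1/2$ and $\Delta=1$. Now draw a missing $X_1$ uniformly from the half of $[0,1]$ that contains $X_2$. Draw a missing $X_2$ uniformly from the half that does not contain $X_1$. The output is still uniform on the square, but the quadrant of $Z$ reveals the pattern, so $\Delta=0$.

The argument of Le Morvan et al. (2021) separates patterns by placing them on lower-dimensional manifolds. When $X$ has a Lebesgue density, every deterministic rule sends the incomplete rows to a $P$-null set, so that $\mathrm{TV}(Q_K,P)=\mathbb P(M\ne0)$. Theorem 2.2 separates the incomplete patterns from one another with no distortion.

## 3 Sharp Guarantees for Categorical and Continuous Variables

### 3.1 Categorical variables: an entropy threshold

**Setting.** Let $A$ be a finite set of categories, and let $(X_j,M_j)_{j\ge1}$ be a stationary ergodic sequence in $A\times\{0,1\}$. A row consists of its first $d$ terms. Put $W_j=X_j$ if $M_j=0$ and $W_j=\mathtt{NA}$ otherwise. Let $H_X$ and $H_W$ be the entropy rates of $(X_j)$ and $(W_j)$. A rule is *in-support* if $Z\in A^d$, that is, if it creates no new category.

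We speak of the *i.i.d. case* when the pairs $(X_j,M_j)$ are independent and $p=\mathbb P(M_1=1)\in(0,1)$. Here $M_j$ may still depend on $X_j$. In this case, define

$$
b(a)=\mathbb P(X_1=a,M_1=0),\qquad\gamma(a)=\max\{b(a),\theta\},
$$

where $\theta>0$ is chosen so that $\gamma$ is a probability distribution on $A$. Thus $\gamma$ assigns the missing mass to the rarest categories, the opposite of mode imputation.

**Theorem 3.1.** *Let $d\to\infty$.*

*(a) If $H_W<H_X$, there are plausible rules with $\Delta\to0$. If $H_W>H_X$, then $\Delta\to1$ uniformly over plausible rules.*

*(b) Consider the i.i.d. case. If $H_W<H(\gamma)$, there are deterministic in-support rules with $\Delta\to0$. If $H_W>H(\gamma)$, then $\Delta\to1$ uniformly over in-support rules, randomized or not. In the i.i.d. case, all the limits in (a) and (b) are reached exponentially fast in $d$.*

*(c) Consider the i.i.d. case, and let $a$ be a category with $s=\mathbb P(X_1=a\mid M_1=1)\in(0,1)$. Suppose either that $K$ is plausible and $\delta=H_W-H_X>0$, or that $K$ is in-support and $\delta=H_W-H(\gamma)>0$. Then, for every $d$,*

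$$
\frac1d\sum_{j=1}^dR\big(K,\mathbf 1\{X_j=a\}\big)\ge\frac{\delta^2}{4}\min(s,1-s)^2.
$$

The proof is in Appendix C. Part (c) shows that the thresholds are not caused by contrived targets, since they already govern the prediction of a single covariate.

**Implications.** Take independent features that are uniform on $k\ge2$ categories, and delete each entry independently with probability $p$. Both favorable conditions become $h_2(p)<p\log k$. This holds when $p$ exceeds a critical rate, which is about $0.77$ for $k=2$, exactly $1/2$ for $k=4$, and about $0.24$ for $k=10$.

For fixed $d$, every in-support rule loses something in this example, in line with Bertsimas et al. (2021). Above the critical rate, however, the loss can be made exponentially small for all bounded targets at once. Below it, a new category is necessary for the worst-case loss to vanish.

Writing information in positions unknown to the reader is a classical coding problem (Kuznetsov and Tsybakov, 1974; Fridrich et al., 2005). So is hiding information without changing a distribution (Wang and Moulin, 2008; Schroeder de Witt et al., 2023). In our problem, the message is the set of writable positions itself.

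### 3.2 Continuous variables: only complete rows have a price

Complete rows are never modified. The measure $\alpha_0Q_K$ therefore equals $\nu_0$, so $\alpha_0$ depends on $K$ only through $Q_K$. Let $\pi=\mathbb P(M=0\mid X)$ and $c=\mathbb P(M=0)$.

**Theorem 3.2.** *(a) If $Q_K$ has a Lebesgue density, then*

$$
\min_{K':\,Q_{K'}=Q_K}\Delta(K')=4\,\mathbb E[\alpha_0(Z)(1-\alpha_0(Z))].
$$

*There are a minimizing rule and a decoder $D$ such that, for every target, the limiting predictor is*
$$g(z)=\alpha_0(z)f_0(z)+(1-\alpha_0(z))f_{D(z)}(z).$$

*(b) If $X$ has a Lebesgue density, then for every missingness mechanism and every $\tau\ge0$,*

$$
\min_{K:\ \mathrm{TV}(Q_K,P)\le\tau}\Delta(K)=4\max_{0\le\kappa\le1}\Big\{\mathbb E\big[(1-\pi)\min(\pi,\kappa)\big]-\kappa\tau\Big\}.\tag{3}
$$

*For $\tau=0$, this equals $4\,\mathbb E[\pi(1-\pi)]$. Hence some plausible rule is consistent for every target if and only if $\pi\in\{0,1\}$ almost surely.*

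*(c) If, in addition, $M$ is independent of $(X,Y)$, then (3) equals $4c(1-c-\tau)_+$. Moreover, every plausible rule and every target satisfy*

$$
R(K,Y)\ge c\,\Big(\operatorname{sd}(\mathbb E[Y\mid X])-\operatorname{sd}(\mathbb E[Y\mid W])\Big)^2,
$$

*where $\operatorname{sd}$ denotes the standard deviation.*

The proof is in Appendix D. By (a), the two-term form of the predictor of Bertsimas et al. (2021) can be retained with all $2^d$ patterns, for any attainable output density. Equation (3) is an analogue of the perception–distortion trade-off of Blau and Michaeli (2018), with downstream risk in place of reconstruction error.

**Implications.** Suppose that entries are deleted independently with probability $p\in(0,1)$. The oracle rule has
$$\Delta\ge1-\max(p,1-p)^d,$$
while the best plausible rule has
$$\Delta=4(1-p)^d\big(1-(1-p)^d\big).$$
Both rules output exactly the true covariate distribution. Yet the first risk tends to 1 and the second to 0.

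**An explicit procedure.** The minimizer in (a) depends on the distribution of the data, but it can be approximated by post-processing a given rule $K$. Let $S$ be a nonempty set of nonzero patterns that contains all those with positive probability; the set of all nonzero patterns will do. Fix $h>0$, and partition $\mathbb R^d$ into grid cubes of side $h$. Define the *phase* $\omega(z)$ as the fractional part of $\sum_jz_j/h$.

1. Apply $K$ to a separate sample of $N$ unlabeled rows. Let $N_m(C)$ count the rows with pattern $m$ that land in the cube $C$.
2. For each $C$, divide $[0,1)$ into consecutive intervals $I_m(C)$, $m\in S$, with lengths proportional to $N_m(C)+1$.
3. Given a new row with pattern $m\in S$, apply $K$, and let $C$ be the resulting cube. Draw $U$ uniformly from $I_m(C)$. Move the first imputed coordinate to the unique value that keeps the row in $C$ and makes its phase equal to $U$.

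Call this rule $\widehat K$. It changes at most one imputed entry per row, by less than $h$. The quantities $Q_{\widehat K}$ and $\Delta(\widehat K)$ are defined conditionally on the unlabeled sample.

**Proposition 3.3.** *Suppose that $Q_K$ has a Lebesgue density. For all $N$ and $h$, we have $\Delta(\widehat K)\le4c(1-c)$. If $h\to0$ and $Nh^d\to\infty$, then*

$$
\mathbb E\big[\mathrm{TV}(Q_{\widehat K},Q_K)\big]\to0,\qquad\mathbb E\Big|\Delta(\widehat K)-\min_{K':\,Q_{K'}=Q_K}\Delta(K')\Big|\to0 .
$$

The proof is in Appendix E.

## 4 Discussion

**Meaning of plausibility.** We constrain the law of the imputed covariates, not their joint law with $M$ or $Y$. Requiring $(Z,M)$ to have the law of $(X,M)$ would force the oracle rule. Also, when data are not missing at random, $P$ need not be identifiable, and (3) is then a benchmark. Theorem 2.2 and Proposition 3.3 do not require knowledge of $P$, since they preserve whichever distribution the analyst's rule produces.

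**Role of the assumptions.** The density assumption in Theorem 3.2 cannot be dropped. Let $X_1=X_2$ be uniform, and delete one coordinate chosen by a fair coin. The only plausible rule copies the observed value, and it has $\Delta=1$ although $c=0$. The bounds of Theorem 2.2 leave a gap when $r$ is of order one, and we do not settle the equality cases in Theorem 3.1.

**Finite samples.** Like the theorems they extend, our risk statements concern the limit of infinitely many labeled rows. The regions that encode the patterns may be intricate, and we claim no rate for a generic learner. If the decoder is supplied, it restores all $n$ training records and a test record with probability at least $1-(n+1)e(K)$. How simple the decoder of a nearly optimal plausible rule can be is an open question.

## A Proof of Proposition 2.1

Since $W=(M,Z_{o(M)})$ and $Y$ is independent of $Z$ given $W$, we have
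$$\mathbb E[Y\mid Z,M]=f(W)=f_M(Z).$$
Conditioning on $Z$ gives $\mathbb E[Y\mid Z]=g(Z)$. On an independent test row, the three terms $Y-f(W)$, $f(W)-g(Z)$ and $g(Z)-\hat g_n(Z)$ are orthogonal in $L^2$. The last one tends to zero, so the excess risk tends to $\mathbb E[(f(W)-g(Z))^2]$. This is (1).

Let $|Y|\le1$. Then $|f|\le1$, so $R(K,Y)\le1$. For any decoder $D$, the optimality of the conditional mean gives

$$
R(K,Y)\le\mathbb E\big[(f_M(Z)-f_{D(Z)}(Z))^2\big]\le4\,\mathbb P(D(Z)\ne M).
$$

For the lower bound, let $W'$ be a conditionally independent copy of $W$ given $Z$. Take a finite measurable partition of the space of records, and let $\sigma$ assign independent uniform signs to its cells. The target $Y=\sigma(W)$ has excess risk $\frac12\mathbb E[(\sigma(W)-\sigma(W'))^2]$. Averaged over the signs, this equals the probability that $W$ and $W'$ lie in different cells. Along a refining sequence of partitions that separates points, we obtain

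$$
\Delta(K)\ge\mathbb P(W\ne W')=\mathbb E\Big[1-\sum_m\alpha_m(Z)^2\Big]\ge e(K).
$$

Finally, if $e(K)=0$, then $W$ is almost surely a function of $Z$, and (1) vanishes for every square-integrable target. ∎

## B Proof of Theorem 2.2

### B.1 Part (a)

The density $v_m$ is the integral of $\alpha_mq$ over the missing coordinates. For an atomic pair $(z,m)$, the value $\alpha_m(z)q(z)$ is the contribution of one atom to this integral. Hence $\alpha_m(z)q(z)\le v_m(z_{o(m)})$ for $\lambda$-almost every such $z$. It follows that $\alpha_m\le1/t$ holds $Q$-almost everywhere on $\{r(\cdot,m)>t\}$. For any decoder $D$,

$$
\mathbb P_K\big(D(Z)=M,\ r(Z,M)>t\big)=\int\alpha_{D(z)}(z)\,\mathbf 1\{r(z,D(z))>t\}\,Q(dz)\le\frac1t .
$$

Subtracting this from $\mathbb P_K(r(Z,M)>t)$ proves (a).

### B.2 Part (b)

We use the following standard fact, whose proof we include.

**Lemma B.1.** *Let $B\subset\mathbb R^k$, $k\ge1$, have positive Lebesgue measure. There is a function $\varphi$ with bounded support, not almost everywhere zero, such that $|\varphi|\le\mathbf 1_B$ and $\varphi$ integrates to zero along every line parallel to a coordinate axis.*

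*Proof.* By the Lebesgue density theorem, some cube $C=x+[0,2\eta)^k$ satisfies $\mathrm{Leb}(C\setminus B)<\eta^k$. By a union bound, the set

$$
B_0=\{u\in x+[0,\eta)^k:\ u+\eta\sigma\in B\text{ for all }\sigma\in\{0,1\}^k\}
$$

has positive measure. Take $\varphi=\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_k}\mathbf 1_{B_0+\eta\sigma}$. The translates are disjoint. Along direction $j$, the terms that differ only in $\sigma_j$ cancel. ∎

For $k=0$, we regard $\mathbb R^0$ as a single point of mass one and take $\varphi=1$.

**Step 1: an extreme rule.** Let $\mathcal A$ be the set of families $\beta=(\beta_m)_m$ in $L^\infty(Q)$ such that $\beta_m\ge0$, $\sum_m\beta_m=1$, and

$$
\int\beta_m(z)\psi(z_{o(m)})\,Q(dz)=\int\psi\,d\nu_m\quad\text{for all }m\text{ and all bounded measurable }\psi.\tag{4}
$$

The posterior weights of $K$ belong to $\mathcal A$. Conversely, each $\beta\in\mathcal A$ defines a joint law $\beta_m(z)Q(dz)$ of $(Z,M)$ under which $(M,Z_{o(M)})$ has the law of $W$. The conditional law of $Z$ given this record, modified on a null set if necessary, is a rule with output law $Q$ and posterior weights $\beta$.

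The set $\mathcal A$ is convex, bounded and weak-\* closed, hence weak-\* compact. The linear functional

$$
L(\beta)=\sum_m\int\beta_m(z)\,\mathbf 1\{r(z,m)>t\}\,Q(dz)
$$

is weak-\* continuous, so its minimizers form a nonempty compact face of $\mathcal A$. By the Krein–Milman theorem, this face contains an extreme point $\beta^*$ of $\mathcal A$. The corresponding rule $K^*$ satisfies

$$
\mathbb P_{K^*}(r(Z,M)>t)\le\mathbb P_K(r(Z,M)>t).\tag{5}
$$

Fix a Borel version of $\beta^*$ that is a probability vector at every point.

**Step 2: the graph.** Partition $\mathbb R^d$ according to the set $J=\{j:z_j\notin A_j\}$. On the part indexed by $J$, write $z=(u,a)$, with $u=z_J$ and $a\in\prod_{j\notin J}A_j$. On this part, $\lambda$ is Lebesgue measure in $u$ times counting measure in $a$.

For each $J$, define a countable bipartite multigraph.

- The left vertices are the possible values of $a$.
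- The right vertices are a special vertex $\star$ and the *record vertices* $(m,a_{o(m)\setminus J})$, for the patterns $m$ with $J\subset o(m)$.
- Each pair $(a,m)$ is an edge. It joins $a$ to $(m,a_{o(m)\setminus J})$ if $J\subset o(m)$, and to $\star$ otherwise.

The edges at $\star$ correspond exactly to the non-atomic pairs. Give the edge $(a,m)$ the weight
$$F_u(a,m)=\beta^*_m(u,a)\,q(u,a),$$
and let $\Gamma_J(u)$ be the subgraph formed by the edges of positive weight.

**Step 3: $\Gamma_J(u)$ is a forest for almost every $u$.** Here two parallel edges count as a cycle. Suppose that the claim fails. There are only countably many cycles. Hence there are a cycle with consecutive edges $(a_i,m_i)$, $1\le i\le2\ell$, a number $\varepsilon>0$, and a set $B$ of positive measure such that $F_u(a_i,m_i)\ge\varepsilon$ for all $i$ and all $u\in B$.

Take $\varphi$ from Lemma B.1. Replace these weights by

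$$
F^\pm_u(a_i,m_i)=F_u(a_i,m_i)\pm(-1)^i\varepsilon\varphi(u),
$$

and leave all other weights unchanged. We have $q\ge\varepsilon$ wherever a weight changes, so dividing by $q$ defines two families $\beta^\pm$. They are nonnegative. They also sum to one, because the two changes at each left vertex of the cycle cancel.

For a pattern $m$, the left side of (4) changes by

$$
\pm\varepsilon\sum_{i:\,m_i=m}(-1)^i\int\varphi(u)\,\psi\big((u,a_i)_{o(m)}\big)\,du .
$$

There are two cases.

- If $J\subset o(m)$, the edges in this sum come in consecutive pairs that meet at a record vertex. The two edges of a pair have equal integrals and opposite signs.
- If some $j\in J$ is missing under $m$, the factor $\psi$ does not depend on $u_j$. Each integral then vanishes by Lemma B.1 and Fubini's theorem.

Thus $\beta^\pm\in\mathcal A$. These two families differ on a set of positive $Q$-measure, and their average is $\beta^*$. This contradicts extremality.

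**Step 4: the decoder.** Fix an enumeration of the record vertices. Root each tree of $\Gamma_J(u)$ at $\star$ if it contains $\star$, and at its first record vertex otherwise. Every left vertex $a$ with $q(u,a)>0$ lies on an edge and is not a root. It therefore has a unique parent edge $(a,m)$, and we set $D(u,a)=m$. On the remaining $Q$-null set, put $D=0$. This map is Borel, because cycles, components, roots and paths are determined by countably many conditions of the form $F_u(a,m)>0$.

Each edge of a rooted tree is the parent edge of exactly one of its endpoints. So an edge is decoded incorrectly only if it is the parent edge of its right endpoint. The vertex $\star$ has no parent, which shows that non-atomic pairs are almost surely decoded correctly.

Each record vertex meets at most one incorrectly decoded edge. Suppose that this edge corresponds to a pair $(z,m)$ with $r(z,m)\le t$. Its weight is then at most $q(z)\le t\,v_m(z_{o(m)})$. A record $(m,z_{o(m)})$ corresponds to exactly one triple consisting of a set $J$, a value $u$ and a record vertex. Summing over record vertices, integrating over $u$, and summing over $J$ therefore gives

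$$
\mathbb P_{K^*}\big(D(Z)\ne M,\ r(Z,M)\le t\big)\le t\sum_m\mathbb P(M=m)=t .
$$

Together with (5), this proves (b). The last display of the theorem follows from (a), (b) and (2). ∎

## C Proof of Theorem 3.1

Take $A_j=A$ for all $j$. Then $q$ and $v(W)=v_M(X_{o(M)})$ are probability mass functions, and $r=q(Z)/v(W)$.

We use the Shannon–McMillan–Breiman theorem (Cover and Thomas, 2006, Section 16.8). It states that, for a finite-valued stationary ergodic process, $-1/d$ times the log-probability of the first $d$ symbols converges almost surely to the entropy rate. It applies to both $(X_j)$ and $(W_j)$. For i.i.d. symbols, the probability of any fixed deviation is exponentially small, by Hoeffding's inequality.

**Part (a).** Let $\delta=|H_W-H_X|>0$, and for a plausible rule put

$$
\varepsilon_d=\mathbb P\Big(\big|\tfrac1d\log v(W)+H_W\big|\ge\tfrac\delta4\Big)+\mathbb P\Big(\big|\tfrac1d\log q(Z)+H_X\big|\ge\tfrac\delta4\Big).
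$$

This number is the same for all plausible rules. It tends to zero, exponentially fast in the i.i.d. case. With probability at least $1-\varepsilon_d$, we have
$$\big|\tfrac1d\log r-(H_W-H_X)\big|<\delta/2.$$

If $H_W<H_X$, apply Theorem 2.2(b) to the oracle rule with $t=2^{-d\delta/2}$. This gives a plausible rule with $\Delta\le4(\varepsilon_d+2^{-d\delta/2})$.

If $H_W>H_X$, apply Theorem 2.2(a) with $t=2^{d\delta/2}$. This gives $\Delta\ge1-\varepsilon_d-2^{-d\delta/2}$ for every plausible rule.

**Part (b).** Suppose first that $H_W<H(\gamma)$. Filling the missing entries independently from the distribution $(\gamma-b)/p$ produces the output law $\gamma^{\otimes d}$. The argument of (a), with $H(\gamma)$ in place of $H_X$, gives an in-support rule $K^*$ and a decoder $D$ with exponentially small error.

Now assign to each record with pattern $m$ a completion $z\in A^d$ satisfying $D(z)=m$ if one exists, and any completion otherwise. For every record, this deterministic rule is decoded correctly with at least the same probability as $K^*$. The claim follows from (2).

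Suppose next that $\delta=H_W-H(\gamma)>0$. Define $\xi(a)=-\log\gamma(a)$ for $a\in A$, and $\xi(\mathtt{NA})=-\log\theta$. The measure $\gamma-b$ has mass $p$ and is supported on $\{\gamma=\theta\}$, so $\mathbb E[\xi(W_1)]=H(\gamma)$. Since $\gamma\ge\theta$, every in-support rule satisfies

$$
-\log\gamma^{\otimes d}(Z)\le\sum_{j=1}^d\xi(W_j).\tag{6}
$$

Let $T=\{z:\gamma^{\otimes d}(z)\ge2^{-d(H(\gamma)+\delta/3)}\}$, so that $|T|\le2^{d(H(\gamma)+\delta/3)}$. By (6) and Hoeffding's inequality, the event

$$
E=\{Z\in T,\ v(W)\le2^{-d(H_W-\delta/3)}\}
$$

fails with exponentially small probability, uniformly over in-support rules. A decoder reconstructs at most $|T|$ records from the points of $T$. Hence

$$
\mathbb P(D(Z)=M)\le\mathbb P(E^c)+|T|\,2^{-d(H_W-\delta/3)}\le\mathbb P(E^c)+2^{-d\delta/3},
$$

and (2) completes the proof of (b).

**Part (c).** A plausible rule has $H(Z)=dH_X$. By Gibbs' inequality and (6), an in-support rule has $H(Z)\le\mathbb E[-\log\gamma^{\otimes d}(Z)]\le dH(\gamma)$. Put $\eta_j=\mathbb P(M_j=1\mid Z)$. In either case,

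$$
d\delta\le H(W)-H(Z)\le H(W\mid Z)=H(M\mid Z)\le\sum_j\mathbb E[h_2(\eta_j)].
$$

The standard bound $h_2(x)\le2\sqrt{x(1-x)}$ and Jensen's inequality give
$$\frac1d\sum_j\mathbb E[\eta_j(1-\eta_j)]\ge\frac{\delta^2}4.$$

For $Y=\mathbf 1\{X_j=a\}$, the Bayes predictor is $\mathbf 1\{Z_j=a\}$ when $M_j=0$. It is $s$ when $M_j=1$, by independence across coordinates. Therefore

$$
R(K,Y)=\mathbb E\big[\eta_j(1-\eta_j)(\mathbf 1\{Z_j=a\}-s)^2\big]\ge\min(s,1-s)^2\,\mathbb E[\eta_j(1-\eta_j)].
$$

Averaging over $j$ proves (c). ∎

## D Proof of Theorem 3.2

For any rule, the target $Y=2\cdot\mathbf 1\{M=0\}-1$ shows that

$$
\Delta(K)\ge4\,\mathbb E[\alpha_0(Z)(1-\alpha_0(Z))].\tag{7}
$$

Suppose that some decoder satisfies $D(Z)=M$ almost surely on $\{M\ne0\}$. Then only the patterns $0$ and $D(z)$ have positive weight at $z$, and (1) becomes
$$R(K,Y)=\mathbb E\big[\alpha_0(Z)(1-\alpha_0(Z))(f_0(Z)-f_{D(Z)}(Z))^2\big].$$
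So equality holds in (7) whenever such a decoder exists.

**Part (a).** The right side of (7) depends only on the output law. Apply Theorem 2.2(b) with every $A_j$ empty. All pairs with $m\ne0$ are then non-atomic, so $K^*$ attains equality in (7). The formula for $g$ follows from Proposition 2.1.

**Part (b), lower bound.** We regard $\pi$ as a function on $\mathbb R^d$. Write $Q_K=\rho P+Q_s$, where $Q_s$ is singular with respect to $P$. The complete rows contribute the measure $\pi P$, so $\rho\ge\pi$ holds $P$-almost everywhere. With the convention $0/0=0$, (7) gives

$$
\Delta(K)\ge4\int\pi(1-\pi/\rho)\,dP,\qquad\text{while}\qquad\mathrm{TV}(Q_K,P)=\int(1-\rho)_+\,dP .
$$

For $\kappa\in[0,1]$ and $\rho\ge\pi$, we claim that

$$
\pi(1-\pi/\rho)+\kappa(1-\rho)_+\ge(1-\pi)\min(\pi,\kappa).
$$

This is immediate if $\pi=0$. Otherwise, the left side is concave in $\rho$ on $[\pi,1]$, with endpoint values $\kappa(1-\pi)$ and $\pi(1-\pi)$, and it increases on $[1,\infty)$. This proves the claim. Integrating it against $P$ gives the lower bound in (3).

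**Part (b), attainment.** Let $\tau\le\mathbb P(M\ne0)$. The measure $(1-\pi)P$ is atomless and has mass $\mathbb P(M\ne0)$. We can therefore choose $\kappa\in[0,1]$ and a set $B$ with

$$
\{\pi>\kappa\}\subset B\subset\{\pi\ge\kappa\},\qquad\int_B(1-\pi)\,dP=\tau .
$$

Let $K^*$ be the plausible rule obtained by applying (a) to the oracle rule. Define $K_B$ as follows: draw $Z$ from $K^*$, and if $M\ne0$ and $Z\in B$, reset all the imputed entries to zero.

The reset rows have probability $\tau$ and land in a $P$-null set, so $\mathrm{TV}(Q_{K_B},P)=\tau$. Almost surely, the zero entries of the output are exactly the entries that were reset. The reset rows and their patterns can thus be identified. The other incomplete rows are decoded as under $K^*$, so equality holds in (7).

The weight $\alpha_0$ equals 0 on the reset rows. On the other rows, it equals 1 in $B$ and $\pi$ outside $B$. Consequently,

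$$
\Delta(K_B)=4\int_{B^c}\pi(1-\pi)\,dP=4\Big\{\mathbb E[(1-\pi)\min(\pi,\kappa)]-\kappa\tau\Big\},
$$

which matches the lower bound.

If $\tau>\mathbb P(M\ne0)$, zero imputation is feasible and both sides of (3) vanish. For $\tau=0$, the maximum is attained at $\kappa=1$, and the criterion for consistency follows from Proposition 2.1.

**Part (c).** Here $\pi=c$, and

$$
\max_{0\le\kappa\le1}\{(1-c)\min(c,\kappa)-\kappa\tau\}=c(1-c-\tau)_+ .
$$

For the second claim, we may assume $c>0$. Independence gives $f_0(X)=\mathbb E[Y\mid X]$ and $f(W)=\mathbb E[f_0(X)\mid W]$. Keeping only the contribution of the complete rows,

$$
R(K,Y)\ge c\,\mathbb E[(f_0(X)-g(X))^2]\ge c\,\big(\operatorname{sd}f_0(X)-\operatorname{sd}g(X)\big)^2 .
$$

Since $K$ is plausible and conditional expectation does not increase variance,
$$\operatorname{sd}g(X)=\operatorname{sd}g(Z)\le\operatorname{sd}f(W)\le\operatorname{sd}f_0(X).$$
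The claim follows. ∎

## E Proof of Proposition 3.3

For $z$ in a cube $C$, let $D(z)$ be the pattern $m$ with $\omega(z)\in I_m(C)$. Under $\widehat K$, this decoder is correct on all incomplete rows, so equality holds in (7). Since the weight of the complete pattern has mean $c$, Jensen's inequality gives $\Delta(\widehat K)\le4c(1-c)$.

**Approximation error.** Under $K$, let $q_m=\alpha_mq$ and $q_+=\sum_{m\in S}q_m$. Let $\bar q_m$ be obtained by averaging $q_m$ on each cube. Write
$$p_m(C)=\int_Cq_m,\qquad p_+(C)=\int_Cq_+,\qquad\ell_m(C)=|I_m(C)|.$$

Step 3 of the procedure applies a Markov kernel $T_m$ to the rows with pattern $m$. This kernel preserves absolute continuity and is a contraction in $L^1$. It sends the uniform law on $C$ to the uniform law on $C\cap\{\omega\in I_m(C)\}$, because this set occupies a fraction $\ell_m(C)$ of every coordinate segment across $C$. Hence, on $C$,
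$$T_m\bar q_m=\bar q_m\,\mathbf 1\{\omega\in I_m(C)\}/\ell_m(C).$$

Under $\widehat K$, the incomplete rows have density $\hat q_+=\sum_{m\in S}T_mq_m$. By the triangle inequality,

$$
\|\hat q_+-q_+\|_1\le2\sum_{m\in S}\|q_m-\bar q_m\|_1+\sum_C\sum_{m\in S}\big|p_m(C)-\ell_m(C)p_+(C)\big|.\tag{8}
$$

The first term tends to zero as $h\to0$. Indeed, this is clear for continuous functions with compact support, and it extends to $L^1$ because averaging is a contraction.

**Estimation error.** Let $s=|S|$, and fix a cube $C$ with $p_+(C)>0$. Put $\theta_m=p_m(C)/p_+(C)$ and $k=\sum_{m\in S}N_m(C)$. Given $k$, the counts are multinomial with probabilities $\theta_m$, and

$$
\ell_m(C)-\theta_m=\frac{(N_m(C)-k\theta_m)+(1-s\theta_m)}{k+s}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E\Big[\sum_{m\in S}|\ell_m(C)-\theta_m|\ \Big|\ k\Big]\le\frac{\sqrt{sk}+2s}{k+s}\le3\sqrt{\frac{s}{k+1}} .
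$$

The count $k$ is binomial, so $\mathbb E[1/(k+1)]\le1/(Np_+(C))$. The expected contribution of $C$ to the last term of (8) is therefore at most
$$\min\big\{2p_+(C),\ 3\sqrt{s\,p_+(C)/N}\big\}.$$

At most $(2L/h+2)^d$ cubes meet $[-L,L]^d$. By the Cauchy–Schwarz inequality again, the last term of (8) has expectation at most

$$
3\sqrt{s(2L/h+2)^d/N}+2\,Q_K\big(\mathbb R^d\setminus[-L,L]^d\big).
$$

Letting $h\to0$ with $Nh^d\to\infty$, and then $L\to\infty$, gives $\mathbb E\|\hat q_+-q_+\|_1\to0$. The complete rows are unchanged, so this proves the convergence in total variation.

**Risk.** Equality in (7) and Theorem 3.2(a) give

$$
\Delta(\widehat K)=4\int\frac{q_0\hat q_+}{q_0+\hat q_+},\qquad\min_{K':\,Q_{K'}=Q_K}\Delta(K')=4\int\frac{q_0q_+}{q_0+q_+}.
$$

For every $x\ge0$, the map $y\mapsto xy/(x+y)$ is 1-Lipschitz on $[0,\infty)$. The two quantities therefore differ by at most $4\|\hat q_+-q_+\|_1$, whose expectation tends to zero. ∎
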